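# Plug-In Versus Bayesian Classification of Markov Sources: A Worst-Case Square Law for Error Exponents

Claude

*Autonomous unpublished manuscript*

***Abstract*—Classification of finite-alphabet unifilar Markov sources from training data is studied under the Bayesian error probability conditioned on these data. The prior has full support, and training lengths are proportional to the test length. The Bayesian rule is compared with the best plug-in rule, where class weights and any estimator, discriminative or not, are allowed. If the Bayesian error exponent is at least a small number $\gamma$, some plug-in rule attains an exponent of order at least $\gamma^2/\log^2(1/\gamma)$, with a constant that depends only on the numbers of states and letters. When the number of classes is unrestricted, this square law is tight up to logarithmic factors, already for Markov chains on six letters. With only three classes, no fixed fraction of the Bayesian exponent can be guaranteed, even by plug-in models of a higher fixed order. With two classes and $S$ states, the best fraction guaranteed for all training ratios is exactly $1/S$.**

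## I. Introduction

A recognizer that is designed from training data usually estimates a model for each class and then treats the estimates as if they were exact. This paper determines how much can be lost by that structure for Markov sources, when the estimator is the best possible.

Let $Y=(y_1,\dots,y_M)$ be training sequences from $M$ equally likely sources, whose parameters are drawn independently from a prior $\pi$. Let $x$ be a test sequence of length $n$ from one of the sources. All sequences are independent given the parameters. A rule with decision regions $\Omega_i$ has conditional error probability

$$P_\Omega(e|Y)=\frac1M\sum_{i=1}^M\sum_{x\notin\Omega_i}p(x|y_i),\qquad p(x|y_i)=\frac{\int p(x|\lambda)p(y_i|\lambda)\,d\pi(\lambda)}{\int p(y_i|\lambda)\,d\pi(\lambda)}.\tag{1.1}$$

This is minimized by the Bayesian rule of Nádas [2], which maximizes $p(x|y_i)$. Merhav and Ephraim [1] showed that the error exponent is preserved if the integrals are replaced by maxima. Their approximate Bayesian (AB) rule, however, refits every model to each test sequence. A plug-in (PI) rule uses models designed in advance:

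$$\Omega_i=\{x:\ \hat\pi_i\,p(x|\hat\lambda_i)>\hat\pi_j\,p(x|\hat\lambda_j)\quad\forall j\ne i\}.\tag{1.2}$$

We allow the models $\hat\lambda_i$ and the positive weights $\hat\pi_i$ to be arbitrary functions of $n$ and $Y$. This includes maximum likelihood, smoothing, and discriminative training [3], [4]. Ties count as errors, since otherwise any rule could be hidden in the tie-breaking.

On the basis of speech experiments, it was suggested in [1] that progress should come from better models and estimators rather than from better decision rules. Can a good enough estimator in fact replace the Bayesian rule? Let $E_B$ be the Bayesian error exponent, and let $E_{PI}$ be the best exponent of a PI rule. For unifilar Markov sources, under assumptions A1–A3 below, we prove the following.

1) For any number of classes, $E_B\ge\gamma$ implies $E_{PI}\ge\gamma^{2+o(1)}$ as $\gamma\to0$, for fixed numbers of states and letters. The power 2 is attained by six-letter chains with $O(\gamma^{-1/2})$ classes.

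2) With three classes, one can have $E_B\ge\gamma$ and $E_{PI}\le\gamma^{3/2-o(1)}$. A polynomial loss can also be forced on PI models of any fixed Markov order.

3) With two classes and $S$ states, $E_{PI}\ge E_B/S$. The constant is sharp if the training ratios are unrestricted.

Classification of Markov sources from training data was studied under the Neyman–Pearson criterion by Ziv [5] and Gutman [6], and under (1.1) by Merhav and Ziv [7]. Finer asymptotics for memoryless sources are considered in [8], [9]. These works analyze rules that pool the test and training data. For two convex hypotheses, a single well-chosen likelihood ratio is known to be nearly optimal (see Goldenshluger, Juditsky, and Nemirovski [10] and the work of Le Cam and Birgé cited there). Several hypotheses are handled in [10] by combining pairwise tests, whereas (1.2) has one score per class. To our knowledge, the loss of (1.2), optimized over all estimators, has not been determined for sources with memory.

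The paper is organized as follows. In Section II the theorems are stated and the lower bounds on $E_{PI}$ are proved. Section III discusses their meaning and scope. Section IV constructs the training data that give the upper bounds, and Section V concludes.

## II. The Error Exponent of the Best PI Decision Rule

### A. Statement of the Results

We make the following assumptions.

A1) The sources are unifilar, with $K$ letters and $S$ states. That is, the initial state is fixed, and the next state is a known function of the current state and letter. Each state–letter pair is an edge of a directed graph on the states, and this graph is strongly connected. The parameter space $\Lambda$ consists of all conditional distributions of the letter given the state.

A2) The prior $\pi$ does not depend on $n$, and its support is $\Lambda$.

A3) Let $N_x$ be the vector of edge counts of $x$. As $n\to\infty$ with $M$ fixed, $N_{y_i}/n\to u_i\ne0$.

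For a nonnegative vector $q$ on the edges, let $|q|$ be its total mass, $q^s$ its restriction to the edges leaving $s$, and $q(s)=|q^s|$. We call $q$ a *flow* if the incoming and outgoing masses agree at every state. The set of flows of mass one is denoted by $\mathcal Q$. The possible limits $u_i$ are exactly the nonzero flows, and $c_i=|u_i|$ is the ratio of training length to test length.

The exponent of a sequence of rules is $\limsup -n^{-1}\log P_\Omega(e|Y)$, with natural logarithms. Thus $E_{PI}$ is the supremum of this quantity over all sequences of rules (1.2). Our lower bounds also hold with $\liminf$.

*Theorem 1:* Assume A1–A3.

a) There is a constant $C$, depending only on $S$ and $K$, such that for every $M$, all training flows, and $0<\gamma\le1/2$,

$$E_B\ge\gamma\quad\Longrightarrow\quad E_{PI}\ge\frac{\gamma^2}{C\log^2(1/\gamma)}.$$

b) Consider first-order chains on six letters and fix $c>0$. There is a constant $C=C(c)$ such that, for every sufficiently small $\gamma$, there are $M\le C\gamma^{-1/2}$ training flows with $c_i=c$ and

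$$E_B\ge\gamma,\qquad E_{PI}\le C\gamma^2\log^4(1/\gamma).$$

*Theorem 2:* Assume A1–A3 for first-order chains on six letters, and let $M=3$ and $c_i=c$.

a) For every sufficiently small $\gamma$, there are training flows with $E_B\ge\gamma$ and $E_{PI}\le C(c)\gamma^{3/2}\log(1/\gamma)$.

b) For every $k$ and every sufficiently small $\gamma$, there are training flows with $E_B\ge\gamma$ for which every rule (1.2) built from Markov models of order $k$ has exponent at most $C(c,k)\gamma^{6/5}\log(1/\gamma)$.

*Theorem 3:* Assume A1–A3 and let $M=2$. Then $E_{PI}\ge E_B/S$. For first-order chains on $S\ge2$ letters, the infimum of $E_{PI}/E_B$ over all training flows with $E_B>0$, of arbitrary masses, equals $1/S$.

### B. A Geometric Description of the Exponents

For nonnegative vectors $u,v$, define

$$G(u,v)=\min_\lambda\left\{|u|\,D\!\left(\frac u{|u|}\Big\|\lambda\right)+|v|\,D\!\left(\frac v{|v|}\Big\|\lambda\right)\right\},\tag{2.1}$$

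where $D$ is the Kullback–Leibler divergence and $G=0$ if either vector vanishes. The minimizing distribution is proportional to $u+v$. This is the statistic used in [6]. Let

$$I_i(q)=\sum_sG(u_i^s,q^s)=H(u_i+q)-H(u_i)-H(q),\tag{2.2}$$

where $H(q)=\sum_sq(s)\log q(s)-\sum_eq(e)\log q(e)$. The second form shows that, for flows, the sum in (2.2) is unchanged if the edges leaving $s$ are replaced by those entering $s$.

The maximum likelihood of data with counts $N$ is $e^{-H(N)}$. Averaging over $\pi$ changes this by a factor $e^{o(n)}$, since by A2 each set $\{\lambda\ge(1-\epsilon)\lambda'\}$ has prior mass bounded below uniformly in $\lambda'$. By Whittle's formula [12], a realizable count vector $N$ is shared by $e^{H(N)+O(\log n)}$ sequences. Hence, uniformly over such $N$,

$$\sum_{x:N_x=N}p(x|y_i)=\exp\{-nI_i(N/n)+o(n)\}.\tag{2.3}$$

There are only polynomially many count vectors, so (compare [7])

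$$E_B=\min_{i\ne j}\ \min_{q\in\mathcal Q}\ \max\{I_i(q),I_j(q)\}.\tag{2.4}$$

Let $B_i(E)=\{q\in\mathcal Q:I_i(q)\le E\}$. Call the level $E$ *separable* if there are linear functions $f_1,\dots,f_M$ such that

$$f_j(q)>f_i(q)\qquad\text{for all } i\ne j,\ q\in B_j(E).\tag{2.5}$$

A *balanced system* at level $E$ is a finite nonempty list of weights $w_l>0$, class pairs $i_l\ne j_l$, and flows $q_l\in B_{j_l}(E)$, such that

$$\sum_{l:\,j_l=i}w_lq_l=\sum_{l:\,i_l=i}w_lq_l\qquad\text{for every } i.\tag{2.6}$$

*Lemma 1:* Either $E$ is separable and $E_{PI}\ge E$, or there is a balanced system at level $E$ and $E_{PI}\le E$.

*Proof:* The alternative is the usual duality for multiclass linear separation (cf. [11]). Consider the compact set of vectors having $q\in B_j(E)$ in block $j$, $-q$ in a block $i\ne j$, and zeros elsewhere. Either a linear function is positive on this set, which is (2.5), or its convex hull contains zero, which is (2.6).

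Suppose that (2.5) holds. Let $\kappa_i$ and $\phi_i$ be the Perron root and right eigenvector of the matrix with entries $\sum_{e:s\to s'}\exp f_i(e)$. For an edge $e:s\to s'$, put

$$\hat\lambda_i(e)=\frac{\phi_i(s')\exp f_i(e)}{\kappa_i\phi_i(s)},\qquad \hat\pi_i=\kappa_i^n.$$

Then $\log[\hat\pi_ip(x|\hat\lambda_i)]=f_i(N_x)+O(1)$. Every limit of vectors $N_x/n$ with $x\notin\Omega_j$ therefore lies outside $B_j(E)$, and (2.3) gives $E_{PI}\ge E$.

Suppose now that (2.6) holds. Write each $q_l$ as a convex combination of nearby rational points of $\mathcal Q$ with the same support. At an arbitrarily small cost in $E$, we may thus assume that the $q_l$ are rational.

Take a walk of bounded length from the initial state through all states, with counts $N_0$, such that $m=n-|N_0|$ is a multiple of all denominators. Each $N_l=N_0+mq_l$ is realizable, by splicing cycles into this walk.

The log-scores of a PI rule have the form $f_i(N_x)$. Indeed, $\log\hat\pi_i$ can be spread over the $n$ transitions, and $\log0$ can be replaced by a sufficiently negative number without creating errors. By (2.6),

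$$\sum_lw_l[f_{j_l}(N_l)-f_{i_l}(N_l)]=0.$$

Hence, for some $l$, no sequence with counts $N_l$ lies in $\Omega_{j_l}$. Now apply (2.3). ∎

The following properties of $G$ are proved in the Appendix. Here $C$ is an absolute constant.

*Lemma 2:*

a) $G(u,\alpha v)\le\max(1,\alpha)G(u,v)$ for $\alpha\ge0$.

b) If $0\le v'\le v$, then $G(u,v')\le4G(u,v)+2|v-v'|$.

c) If $(1-\delta)v\le v'\le(1+\delta)v$ and $\delta\le1/3$, then $G(u,v')\le C[G(u,v)+\delta^2\min(|u|,|v|)]$.

d) $G(u,v)\le|u|[1+\log(1+|v|/|u|)]$ and $G(u,v)\le\sum_a(v_a-u_a)^2/u_a$.

e) If $u\ne0$ and $r=|v|/|u|$, then $\sum_a(\sqrt{v_a}-\sqrt{ru_a})^2\le(1+r)G(u,v)$.

f) The set $\{v\ge0:G(u,v)\le E\}$ is convex.

### C. Proofs of the Lower Bounds

*Proof of the inequality in Theorem 3:* By Lemma 2f, each of the $S$ terms in (2.2) is at most $E$ on the convex hull of $B_i(E)$. This hull is therefore contained in $B_i(SE)$. If $SE<E_B$, the two hulls are disjoint and compact, so $E$ is separable. ∎

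*Proof of Theorem 1a:* Put

$$\eta=\epsilon\gamma,\qquad\tau=\epsilon\gamma/\log(1/\gamma),$$

where $\epsilon>0$ is small and depends only on $S$ and $K$. In this proof, constants $C$ depend on $S$ and $K$ but not on $\epsilon$. By Lemma 1, it suffices to show that a balanced system at a level $E\le\epsilon\eta\tau$ must satisfy

$$E\ge\frac{\epsilon\eta\tau}{C\log(1/\eta)}.\tag{2.7}$$

For each class occurring in the system, write the two sides of (2.6) as $W_ih_i$ with $h_i\in\mathcal Q$. Then $h_i$ is an average of *own* flows, which lie in $B_i(E)$. It is also an average of *rival* flows, each of which lies in $B_j(E)$ for some $j\ne i$. Denote these averages by $\langle\cdot\rangle_{\rm own}$ and $\langle\cdot\rangle_{\rm riv}$. Every $q_l$ is counted once in each role, so for any function $\Phi$,

$$\sum_iW_i[\Phi(h_i)-\langle\Phi\rangle_{\rm own}]=\sum_iW_i[\Phi(h_i)-\langle\Phi\rangle_{\rm riv}].\tag{2.8}$$

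We take $\Phi$ to be the sum of all the functions

$$\nu(q)=\Big[\frac1{q(e_0)}+\frac\theta{q(e_1)}+\sum_{e\in F}\frac\eta{q(e)}\Big]^{-1}.\tag{2.9}$$

Here $F$ is a set of edges that is connected when directions are ignored, $e_0,e_1\in F$, and $\theta\in[\eta,1]$ is a power of $1/2$. There are at most $C\log(1/\eta)$ such functions. Each is a multiple of a weighted harmonic mean, and is therefore concave.

Fix a class $i$, and write $u=u_i$ and $h=h_i$. We shall find $\rho=\rho_i\ge1$ such that

$$\Phi(h)-\langle\Phi\rangle_{\rm own}\le\frac{C\rho E\log(1/\eta)}\eta,\qquad\Phi(h)-\langle\Phi\rangle_{\rm riv}\ge\epsilon\rho\tau.\tag{2.10}$$

Substitution in (2.8) then gives (2.7).

*Step 1 (three estimates):* Let $r_s=h(s)/u(s)$ and $R_s=\max(1,r_s)$, with $R_s=\infty$ if $u(s)=0$. By Lemma 2f, $G(u^s,h^s)\le E$, and the same holds for the edges entering $s$. Thus, if $u(s)>0$ and $e$ is incident to $s$, Lemma 2e gives

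$$\big|\sqrt{h(e)}-\sqrt{r_su(e)}\big|\le\sqrt{2R_sE}.\tag{2.11}$$

It follows that if $e$ joins $s$ and $s'$ in either direction, then

$$R_s\ge4R_{s'},\ \ R_{s'}<\infty\quad\Longrightarrow\quad h(e)\le32R_{s'}E.\tag{2.12}$$

Indeed, $\sqrt{h(e)}\le\sqrt{R_{s'}}(\sqrt{u(e)}+\sqrt{2E})$. If $u(e)>0$, also $\sqrt{h(e)}\ge\sqrt{R_s}(\sqrt{u(e)}-\sqrt{2E})$, which forces $\sqrt{u(e)}\le3\sqrt{2E}$.

Next, for an own or rival flow $q$, put $t_e=q(e)/h(e)$ and $t_s=q(s)/h(s)$ wherever the denominators are positive. For own flows, Lemma 2e, (2.11), and the triangle inequality give

$$h(e)(\sqrt{t_e}-\sqrt{t_s})^2\le2(1+q(s)/u(s))E+4t_sR_sE$$

when $e$ is incident to $s$ and $u(s)>0$. Hence

$$h(e)\big\langle(\sqrt{t_e}-\sqrt{t_s})^2\big\rangle_{\rm own}\le8R_sE.\tag{2.13}$$

Finally, let $V$ be a set of states and $F$ a set of edges with both ends in $V$. Let $\chi(q)$ be the mass of the edges that start in $V$ and are not in $F$. Decompose $q$ into simple cycles, and let $q^F$ be the sum of those contained in $F$. Every other cycle that meets $V$ has at most $S$ edges, at least one of which is counted in $\chi$. Using also Lemma 2a and 2b, we obtain for $q\in B_j(E)$

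$$\sum_{s\in V}q(s)-|q^F|\le S\chi(q),\qquad I_j\Big(\frac{q^F}{|q^F|}\Big)\le\frac{4E+2S\chi(q)}{|q^F|},\tag{2.14}$$

the latter when $q^F\ne0$.

*Step 2 (poorly trained states):* Let $\rho$ be the largest $R_s$ among states with $u(s)\ge\tau$, or $1$ if there are none. One of the intervals $(4^m\rho,4^{m+1}\rho]$, $0\le m\le S$, contains no $R_s$. Let $\mathcal U$ be the set of states with $R_s$ above this interval. Outside $\mathcal U$ we have $R_s\le C\rho$. By (2.12), every edge between $\mathcal U$ and its complement has $h(e)\le C\rho E$.

Every $s\in\mathcal U$ has $u(s)<\tau$. By Lemma 2d, every member of $\mathcal Q$ supported within $\mathcal U$ therefore has

$$I_i\le S\tau[1+\log(1+1/\tau)]<\gamma$$

for small $\epsilon$. By (2.4), it has $I_j\ge\gamma$ for all $j\ne i$.

Apply (2.14) to a rival flow, with $V=\mathcal U$ and $F$ the set of all edges inside $\mathcal U$. This gives $|q^F|\le(4E+2S\chi(q))/\gamma$. Averaging over the rival flows,

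$$\sum_{s\in\mathcal U}h(s)\le\frac{C(E+\chi(h))}\gamma\le\frac{C\rho E}\gamma.\tag{2.15}$$

*Step 3 (the own average):* Write (2.9) as $1/\nu(q)=\sum_{e\in F}b_e/q(e)$. If $\nu(h)>0$, the numbers $z_e=b_e\nu(h)/h(e)$ sum to one. Since $\langle t_e\rangle=1$, either average satisfies

$$\nu(h)-\langle\nu\rangle=\nu(h)\langle\Gamma\rangle,\qquad\Gamma=\sum_ez_et_e-\Big(\sum_e z_e/t_e\Big)^{-1}.\tag{2.16}$$

Moreover,

$$z_{e_0}z_{e_1}(\sqrt{t_{e_0}}-\sqrt{t_{e_1}})^2\le\Gamma\le(\sqrt{t_{\max}}-\sqrt{t_{\min}})^2.\tag{2.17}$$

The left inequality holds because the harmonic mean is at most $(\sum z_e\sqrt{t_e})^2$. The right one is due to Shisha and Mond [13]. It follows by averaging $t_e+t_{\min}t_{\max}/t_e\le t_{\min}+t_{\max}$ and using the arithmetic–geometric mean inequality.

We claim that $\nu(h)-\langle\nu\rangle_{\rm own}\le C\rho E/\eta$. This is trivial if $\nu(h)=0$. Note that $\nu(h)\le h(e_0)$, and that $\nu(h)\le h(e)/\eta$ for every $e\in F$. Since $F$ is connected, there are three cases.

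- If $F$ contains an edge between $\mathcal U$ and its complement, then $\nu(h)\le C\rho E/\eta$.
- If $F$ lies inside $\mathcal U$, the same bound follows from (2.15).
- If $F$ lies outside $\mathcal U$, connectivity bounds the right side of (2.17) by $C\sum(\sqrt{t_e}-\sqrt{t_s})^2$, summed over $e\in F$ and the ends $s$ of $e$. The claim follows from (2.13).

Summing over $\nu$ gives the first part of (2.10).

*Step 4 (the rival average):* One of the intervals $[4^{-m-1}\rho,4^{-m}\rho)$, $0\le m\le S$, contains no $R_s$. Let $\mathcal T=\{s:R_s\ge4^{-m}\rho\}$. By (2.12), edges between $\mathcal T$ and its complement have $h(e)\le8\rho E$.

The set $\mathcal T$ contains a state with $h(s)\ge\rho\tau$. If $\rho>1$, take the state that defines $\rho$. If $\rho=1$, then $\mathcal T$ contains all states, and one of them has $h(s)\ge1/S$.

Let $e_0$ maximize $h(e)$ among the edges starting in $\mathcal T$, so that

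$$\mu=h(e_0)\ge\rho\tau/K.$$

Let $F$ be the connected component of $e_0$ in $\{e:h(e)\ge\eta\mu\}$, and let $V$ be its set of states. Since $8\rho E<\eta\mu$ for small $\epsilon$, we have $V\subset\mathcal T$. Consequently, $h(e)\le\mu$ for all edges starting in $V$, and

$$\chi(h)\le\bar\chi=SK\eta\mu,\qquad\min(u(s),1)\le C\mu/\rho\quad(s\in V).\tag{2.18}$$

For the second bound, use $u(s)=h(s)/R_s$ if $R_s>1$. If $R_s=1$, then $\mathcal T$ contains all states, so $\mu\ge1/(SK)$ and $\rho\le4^S$.

For each $e_1\in F$, choose $\theta$ with $\theta/2<h(e_1)/\mu\le\theta$. The corresponding function (2.9) has $\nu(h)\ge\mu/C$ and $z_{e_0},z_{e_1}\ge1/C$. By (2.16), (2.17), and the concavity of the remaining terms of $\Phi$,

$$\Phi(h)-\langle\Phi\rangle_{\rm riv}\ge\frac\mu C\langle A\rangle_{\rm riv},\qquad A(q)=\sum_{e\in F}(\sqrt{t_e}-\sqrt{t_{e_0}})^2.$$

Suppose that the second part of (2.10) fails. Then $\langle A\rangle_{\rm riv}\le\bar A=C\epsilon\rho\tau/\mu\le CK\epsilon$. Since $t=t_{e_0}$ has average one, some rival flow $q\in B_j(E)$, $j\ne i$, satisfies

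$$3t\ge1+A(q)/\bar A+\chi(q)/\bar\chi.$$

For this flow, $t\ge1/3$ and $\chi(q)\le Ct\eta\mu$. Also $|t_e/t-1|\le\delta$ on $F$, where $\delta^2=C\bar A\le1/9$ for small $\epsilon$. By (2.14), $|q^F|\ge t\mu/2$, and $q^*=q^F/|q^F|$ satisfies

$$I_j(q^*)\le C(E/\mu+\eta).$$

To bound $I_i(q^*)$, start from $G(u^s,h^s)\le E$ for $s\in V$. Transform $h^s$ into $(q^*)^s$ by the following operations:

1) divide by $\mu$;

2) delete the edges outside $F$, whose mass is now at most $K\eta$;

3) multiply each remaining entry by $t_e/t$;

4) reduce the result to $(q^F)^s/(t\mu)$, which removes mass at most $C\eta$;

5) multiply by $t\mu/|q^F|\le2$.

Lemma 2a–c and (2.18) give

$$I_i(q^*)\le C(E/\mu+\eta+\delta^2\mu/\rho)\le C(E/\mu+\eta+\epsilon\tau).$$

Since $E/\mu\le K\epsilon\eta$, both $I_i(q^*)$ and $I_j(q^*)$ are at most $C\epsilon\gamma<\gamma$. This contradicts (2.4), and completes the proof of Theorem 1a. ∎

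## III. Discussion

The loss comes from states that are rare in the training data. If a class has hardly visited a state, its posterior there is diffuse, and the Bayesian and AB rules let it explain any behavior at that state almost for free. A PI rule can imitate this only by a fixed bonus. The bonus must then be cancelled on sequences from rival classes, which may reveal themselves only by transitions of frequency $\gamma$. This calls for score differences of order $1/\gamma$. In the constructions below, such differences are incompatible with separating nearby classes.

Memory is essential for this effect. Let $S=1$ and $u_i=cp_i$. Then $I_i(q)$ lies between $c/(1+c)$ and $1+c$ times $\|\sqrt q-\sqrt{p_i}\|^2$. Put $m_i(a)=p_i(a)+E$ and use the scores $\log m_i$. The resulting rule minimizes $\sum_ad(q_a,m_i(a))$, where $d(x,y)=x\log(x/y)-x+y$. Since

$$(\sqrt x-\sqrt y)^2\le d(x,y)\le(x-y)^2/y,$$

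for $q\in B_j(E)$ and $E<E_B$ this sum is at most $CE$ when $i=j$, and at least $E_B/C-CE$ otherwise. Hence $E_{PI}\ge E_B/C(K,c)$ for memoryless sources and any $M$.

It was observed in [1] that the AB rule approaches the PI rule when the training sequences are long. Theorems 1b and 2 hold for every fixed $c$, however large. Thus no fixed training ratio makes the two exponents comparable uniformly over the data.

The results concern the conditional criterion (1.1) and worst-case training data, and they do not cover models with hidden states. For a fixed number $M\ge3$ of classes, we do not determine the exact power. For $M=3$ and six letters, it lies between $3/2$ and $2$.

## IV. Unfavorable Training Data

Throughout this section the sources are first-order chains. Let $[s]$ be the flow with mass one on the loop $s\to s$. Let $[ss']$ have mass one on each of $s\to s'$ and $s'\to s$. Condition (2.5) is unaffected by scaling $q$. By Lemma 2a, normalizing a flow of mass at least one does not increase $I_i$, so we use such flows without normalization.

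### A. Bounding the Bayesian Exponent

In subsections B and C, the training flows have masses bounded above and away from zero. Rescaling them to mass $c$ changes each $I_i$ by a bounded factor, by Lemma 2a and the symmetry of $G$. It also suffices to prove $E_B\ge\gamma/C$ and then rename $\gamma$. For this we use two facts.

*Fact 1:* Call a set of states a *block* of class $i$ if it is connected by edges with $u_i(e)\ge\gamma$. Let $q\in\mathcal Q$ satisfy $I_i(q)\le\epsilon\gamma$, with $\epsilon$ a small constant. If $q(s)\ge1/6$ at one state of a block, then $q(s)\ge u_i(s)/C$ throughout the block.

Indeed, put $r_s=q(s)/u_i(s)$. Lemma 2e, applied at both ends of an edge of the block, gives

$$|\sqrt{r_s}-\sqrt{r_{s'}}|\le\sqrt\epsilon\,(2+\sqrt{r_s}+\sqrt{r_{s'}}).$$

The bound $r_s\ge1/C$ therefore propagates through the at most six states.

*Fact 2:* If $u_i(s)$, $u_j(s)$, and $q(s)$ are all at least $m>0$, then

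$$I_i(q)+I_j(q)\ge\frac m4\Big\|\sqrt{u_i^s/u_i(s)}-\sqrt{u_j^s/u_j(s)}\Big\|^2.$$

This follows from Lemma 2e and the triangle inequality.

### B. Many Classes

*Proof of Theorem 1b:* We may take $\gamma=J^{-2}$, with $J$ a large integer. The classes are $0,1,\dots,J$ and $*$. With $t=i/J$, define

$$\begin{aligned}v_i&=(1+t)[1]+[12]+\gamma^{2t}[3]+\gamma^{2(1-t)}[4]+\gamma[13]+\gamma[14],\\u_i&=v_i+(1+t)[5]+[56],\\u_*&=\gamma[3]+\gamma[4]+3[5]+[56].\end{aligned}\tag{4.1}$$

Suppose that $q\in\mathcal Q$ has $I\le\epsilon\gamma$ for two classes. Some state has $q(s)\ge1/6$.

If $s\in\{5,6\}$, Fact 1 gives $q(5)\ge1/C$. The conditional distributions of any two classes at state 5 differ by at least $1/(CJ)$, so Fact 2 gives a contradiction for small $\epsilon$.

If $s\le4$, apply Fact 1 to a numbered class in the pair. It gives $q(1)\ge1/C$ and $q(3),q(4)\ge\gamma/C$. Two numbered classes are then excluded by Fact 2 at state 1. For a pair $(i,*)$, class $i$ leaves one of the states 3, 4 with probability at least $1/2$, whereas class $*$ never leaves it. Fact 2 applies there with $m=\gamma/C$. Hence $E_B\ge\gamma/C$.

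Now let

$$\sigma=\frac{2\log(1/\gamma)}J,\qquad\delta=24J\sigma^2,$$

both less than one for large $J$. Let $Z$ range over $[13]$ and $[14]$.

- Class $*$ has $I_*=0$ at $[1]$, $[12]$, $[3]$, and $[4]$.
- It has $I_*\le8\gamma^2$ at $[3]+8\gamma[13]$ and at $[4]+8\gamma[14]$, as is seen by taking $\lambda=v/|v|$ in (2.1).
- Class $i$ has $I_i(v_i)=0$ and $I_i(v_i\pm\delta\gamma Z)\le2\delta^2\gamma$, by Lemma 2d.

All these values are at most $E=C\gamma^2\log^4(1/\gamma)$. We show that $E$ is not separable.

Suppose that (2.5) holds. Subtracting $f_*$ from all scores, we may take $f_*=0$. Put $T=\gamma\max_{i,Z}|f_i(Z)|$. Each $f_i$, $0\le i\le J$, is positive at $v_i$ and negative at the four cycles $z=[1],[12],[3],[4]$. If $a_i(z)$ is the coefficient of $z$ in $v_i$, it follows that

$$0<\sum_za_i(z)|f_i(z)|<\gamma f_i([13])+\gamma f_i([14])\le2T.\tag{4.2}$$

The function $g_i=f_{i+1}-f_i$ is positive at $v_{i+1}\pm\delta\gamma Z$ and negative at $v_i\pm\delta\gamma Z$. Thus $2\delta\gamma|g_i(Z)|<g_i(v_{i+1}-v_i)$. Summation by parts gives

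$$2\delta\gamma\sum_{i=0}^{J-1}|g_i(Z)|<f_J(v_J-v_{J-1})-f_0(v_1-v_0)-\sum_{i=1}^{J-1}f_i(v_{i+1}-2v_i+v_{i-1}).$$

These differences involve only the four cycles in (4.2). The first differences of $a_i(z)$ are at most $2\sigma a_i(z)$ in absolute value, and the second differences are at most $2\sigma^2a_i(z)$. By (4.2), the right side is at most $2T(4\sigma+2J\sigma^2)\le12TJ\sigma^2$. Therefore $\gamma f_i(Z)$ varies by at most $T/4$ as $i$ runs from $0$ to $J$.

Finally, $f_0([3]+8\gamma[13])<0$ and $a_0([3])=1$, so $\gamma f_0([13])<T/4$. Similarly, $\gamma f_J([14])<T/4$. Hence $\gamma f_i(Z)<T/2$ for all $i$ and $Z$. For each $i$ the two values have a positive sum, so both also exceed $-T/2$. This contradicts the definition of $T$, and Lemma 1 completes the proof. ∎

### C. Three Classes

*Proof of Theorem 2:* Take $k=1$ and $\beta=1$ for part a, and $\beta=\gamma^{3/5}$ for part b. Put $\Delta=\sqrt{\gamma/\beta}\le1/2$, $\xi=8\Delta\gamma$, and

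$$z=[1]+[2]+\beta[12],\qquad Z=[13]+2k[1],\qquad a_\pm=(1\pm\Delta)[1]+z+\gamma Z.$$

Let $z',Z',a'_\pm$ be the same flows with the states $1,2,3$ replaced by $4,5,6$. The training flows are

$$u_1=a_-+[6],\qquad u_2=a_++a'_+,\qquad u_3=a'_-+[3].\tag{4.3}$$

Suppose that $q\in\mathcal Q$ has $I\le\epsilon\gamma$ for two classes. By symmetry, assume that $q(s)\ge1/6$ for some $s\le3$. One of the two classes is 1 or 2, so Fact 1 gives $q(1)\ge1/C$ and $q(3)\ge\gamma/C$.

For the pair $(1,2)$, apply Fact 2 at state 1, where the transition to state 2 contributes at least $\beta\Delta^2/C=\gamma/C$. For a pair containing class 3, apply it at state 3, where the two conditional distributions have disjoint supports. Both cases are impossible for small $\epsilon$. Hence $E_B\ge\gamma/C$.

Consider the following flows, where $X$ ranges over $0,Z,Z'$.

| Class | Flows |
|---|---|
| 1 | $a_-+\xi X,\quad[4],\quad z'$ |
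| 2 | $a_++\xi X,\quad a'_++\xi X$ |
| 3 | $a'_-+\xi X,\quad[1],\quad z$ |

Without the term $\xi X$, each flow has $I=0$ for its class. By (2.2) and the modulus of continuity of $x\log x$, each has $I\le C\xi\log(1/\xi)$.

Suppose that linear scores classify all these flows correctly. Put $g=f_2-f_1$ and $g'=f_2-f_3$, and let $T$ be the largest of $|g(X)|$ and $|g'(X)|$. From $g(a_++\xi X)>0>g(a_-)$ and $g(a_+)>0>g(a_-+\xi X)$, and their counterparts for $g'$, we obtain

$$\xi|g(X)|<2\Delta\,g([1]),\qquad\xi|g'(X)|<2\Delta\,g'([4]).\tag{4.4}$$

The function $\varphi=f_3-f_1=g-g'$ is positive at $z$ and negative at $a_-$. Therefore

$$(1-\Delta)\varphi([1])<-\gamma\varphi(Z)\le2\gamma T.$$

Since $g'([1])<0$, this gives $g([1])<\varphi([1])\le4\gamma T$. By symmetry, $g'([4])<4\gamma T$. Then (4.4) gives $\xi T<8\Delta\gamma T=\xi T$, which is impossible. The listed flows thus contain a balanced system. For $\beta=1$ we have $\xi=8\gamma^{3/2}$, which proves part a.

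For part b, $\xi=8\gamma^{6/5}$ and $\beta^2=\gamma^{6/5}$. Repeat the second half of the proof of Lemma 1, with $N_0$ the counts of a word $1^k4^{k'}$, where $k'\ge k$ is bounded. Splicing is possible because every component of a listed flow contains state 1 or state 4.

Retain only the sequences that begin with 1, end with 4, and in which every run of 1, 2, 4, or 5 has length at least $k$. The letters 3 and 6 occur singly. A window of $k+1$ letters is then constant, or covers one switch between long runs, or covers one isolated letter. The number of windows of each kind is therefore an affine function of $N_x$. On the retained sequences, the log-scores of order $k$ thus have the form $f_i(N_x)$. As in Lemma 1, the rule errs on all retained sequences with one of the count vectors $N_l$.

It remains to count these sequences. The restriction affects only the way the loops at a state are shared among its runs. If the loop mass is $\ell$ and the exit mass is $r$, the number of ways has exponent

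$$\ell\log(1+r/\ell)+r\log(1+\ell/r),$$

whose derivative in $\ell$ is at most $r/\ell$. Reserving $k-1$ loops per run thus lowers the exponent by at most $3kr^2/\ell$, provided that $\ell\ge3kr/2$.

For small $\gamma$, the listed flows have $\ell\ge2kr$ and $r^2/\ell\le C(\beta^2+\xi)$ at each of the states 1, 2, 4, 5 that they visit. The estimate therefore applies to their rational approximations as well. By (2.3), the error exponent is at most $C[\xi\log(1/\xi)+\beta^2]$, which proves part b. ∎

*Comment:* The flows (4.1) and (4.3) are reducible, but this is not essential. The exponent (2.4) and the level of a fixed balanced system are continuous in the training flows. The bounds therefore persist, with other constants, in a neighborhood of these flows. Such a neighborhood contains strictly positive flows, which are the almost sure limits for training data drawn from ergodic chains.

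### D. Two Classes

*Proof of sharpness in Theorem 3:* Let $Z$ have mass one on each edge of the cycle $1\to2\to\cdots\to S\to1$. For $w,\beta>0$, put

$$q_s=\frac{S[s]+\beta Z}{S(1+\beta)},\qquad u_1=wZ,\qquad u_2=\frac1S\sum_sq_s.$$

Only state $s$ contributes to $I_1(q_s)$, and (2.1) gives $I_1(q_s)\le w\log(1+S/\beta)$. Since $u_2\in B_2(0)$ is an average of the $q_s$, this level is not separable. Thus $E_{PI}\le w\log(1+S/\beta)$.

Let $w\to0$. Then $E_B\le I_1(u_2)\to0$. As $u_2$ is irreducible, it is the only zero of $I_2$ in $\mathcal Q$, so the minimizer in (2.4) tends to $u_2$. Keeping only the first term of (2.1) at each state gives

$$E_B\ge w[S\log(1+1/\beta)-o(1)].$$

Letting next $\beta\to0$ shows that $E_{PI}/E_B$ can be made arbitrarily close to $1/S$. ∎

## V. Conclusions

For unifilar Markov sources under the conditional Bayesian criterion, better estimation cannot in general replace the Bayesian decision rule. With two classes, the best PI rule loses at most a factor equal to the number of states. With three classes, the ratio of the exponents is already unbounded. With an unrestricted number of classes, the best exponent that can be guaranteed is the square of the Bayesian exponent, up to logarithmic factors. The exact power for a fixed number of classes, and the corresponding question for hidden Markov models, remain open.

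## Appendix

### 1. Proof of Lemma 2a–e

Let $d(x,y)=x\log(x/y)-x+y$. For a distribution $\lambda$, we have $\sum_ad(u_a,\alpha\lambda_a)=|u|D(u/|u|\,\|\lambda)+d(|u|,\alpha)$. Hence

$$G(u,v)=\min_{\alpha,\beta,\lambda\ge0}\sum_a[d(u_a,\alpha\lambda_a)+d(v_a,\beta\lambda_a)],\tag{A.1}$$

where $\lambda$ need not be normalized. Since $d$ is nonnegative and homogeneous, (A.1) gives a). It also gives $G(tu,tv)\le G(u,v)$ for entrywise multiplication by a vector $0\le t\le1$.

We use $d(x,y)\le(x-y)^2/y$, and $d(x,y)\ge(x-y)^2/(2y)$ when $x\le y$. For $0\le x'\le x$ these imply

$$d(x',y)\le4d(x,y)+2(x-x')^2/x.$$

Indeed, if $y\ge x$, use $(y-x')^2\le2(y-x)^2+2(x-x')^2$. If $x'<y<x$, then $(y-x')^2/y\le(x-x')^2/x$. If $y\le x'$, then $d(x',y)\le d(x,y)$. Substitution in (A.1) gives

$$G(u,v')\le4G(u,v)+2\sum_a(v_a-v'_a)^2/v_a\qquad(v'\le v),\tag{A.2}$$

which proves b).

For c), divide $v'$ by $1+\delta$. By a), it suffices to treat $v'=tv$ with $1-\delta'\le t\le1$, where $\delta'=2\delta/(1+\delta)\le1/2$. Then (A.2) gives the bound $4G(u,v)+2\delta'^2|v|$. Applying a) and (A.2) to the first argument instead gives

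$$G(u,tv)\le2G((1-\delta')u,tv)\le8G(tu,tv)+4\delta'^2|u|\le8G(u,v)+4\delta'^2|u|.$$

For d), write

$$G(u,v)=\sum_aj(u_a,v_a)-j(|u|,|v|),\qquad j(x,y)=x\log\frac x{x+y}+y\log\frac y{x+y}.\tag{A.3}$$

The first bound follows from $j\le0$ and $y\log(1+x/y)\le x$. The second follows from (A.1) with $\lambda=u$ and $\alpha=\beta=1$.

For e), use $D(p\|\lambda)\ge\|\sqrt p-\sqrt\lambda\|^2$ in (2.1). Minimizing the resulting quadratic gives

$$G(u,v)\ge\frac{|u||v|}{|u|+|v|}\Big\|\sqrt{u/|u|}-\sqrt{v/|v|}\Big\|^2,$$

which is e).

### 2. Proof of Lemma 2f

The function $\psi(x)=x\log^2x/(1-x)$ is strictly concave on $(0,1)$. Indeed, with $b_m=(2/m)\sum_{l<m}1/l$,

$$\psi(1-y)=y+\sum_{m\ge2}(b_{m+1}-b_m)y^m,$$

and $b_{m+1}\le b_m$ for $m\ge2$, strictly for $m\ge3$.

By continuity, it suffices to treat strictly positive vectors. Suppose that $G(u,\cdot)$ has a maximum over a segment at an interior point $v$, exceeding its values at both ends. Let $z\ne0$ be the direction of the segment, and put

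$$\omega_a=u_a+v_a,\qquad r_a=v_a/\omega_a,\qquad r=|v|/|\omega|,\qquad\zeta=\sum_az_a.$$

Since $G(u,v)>0$, the $r_a$ are not all equal. By (A.3), the first two derivatives along $z$ are

$$G'=\sum_az_a\log r_a-\zeta\log r,\qquad G''=Q-\frac{\zeta^2(1-r)}{r|\omega|},$$

where $Q=\sum_az_a^2(1-r_a)/(r_a\omega_a)$. As $G'=0$, the Cauchy–Schwarz and Jensen inequalities give

$$\zeta^2\log^2r\le Q\sum_a\omega_a\psi(r_a)<Q\,|\omega|\,\psi(r).$$

This says that $G''>0$, which is impossible at a maximum. ∎
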